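\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pe}{\mathrel{{+}{=}}}
\newcommand{\me}{\mathrel{{-}{=}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Exponential approximation rates of stable neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the approximation error of the neural ODE $\dot u=\sigma(Au+b)$, $t\in[0,1]$, composed with an affine embedding and an affine projection, depends on its width $d$. The activation function is the ReLU or the LeakyReLU, the flow is exact, the biases are arbitrary real numbers, and $\|A\|_2\le\delta$ for a fixed $\delta\in(0,1]$. For scalar functions on $[0,1]^m$ in a small ball of the Sobolev space of integer order $s>2+3m/2$, we prove that the worst-case error lies between $e^{-O(d\log d)}$ and $e^{-\Omega(d)}$, even if the norms of the embedding and of the projection are fixed too. If the norm of the embedding may grow, then width $O(m\log(1/\varepsilon))$ suffices to approximate all $1$-Lipschitz functions within $\varepsilon\le1/(100m)$, and this is optimal up to a factor logarithmic in the width. Feed-forward ReLU networks of any depth attain only polynomial rates. The upper bounds come from a reversible computation of exponential length carried out by a flow with small Lipschitz constant. The lower bounds come from a bound $d^{O(d)}$ on the number of switchings of a trajectory. The rates need exponentially many digits in one bias. For parameters with polynomially many digits, we prove that evaluating the network is PSPACE-complete.
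\end{abstract}

\section{Introduction}
A neural ordinary differential equation (neural ODE) \cite{chen,haber} replaces the layers of a network with the flow of a parametrised vector field. One of the simplest instances is the one-layer weight-tied equation
\begin{equation}\label{eq:node}
    \dot u(t)=\sigma(Au(t)+b),\quad t\in[0,1],
\end{equation}
with $A\in\R^{d\times d}$, $b\in\R^d$, and $\sigma$ acting on each entry. If $\phi:u(0)\mapsto u(1)$ is its flow map, then
\begin{equation}\label{eq:net}
    \varphi(x)=A_2\,\phi(A_1x+b_1)+b_2,\quad x\in\R^m,
\end{equation}
has the form of a shallow network of width $d$ with activation function $\phi$.

De Marinis, Murari, Celledoni, Guglielmi, Owren and Tudisco \cite{source} proved that these networks are universal approximators when $d$ is arbitrary. They also studied two stability constraints: a bound on the Lipschitz constant of $\phi$, and fixed norms for $A_1$ and $A_2$. Their proof of universality takes $A=I$, so that $\phi$ is an ordinary scalar activation function. Their experiments, however, led them to suggest that general flow maps should give better approximation rates than shallow networks. This raises two questions. How large is the gain, and does it survive the stability constraints?

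\subsection{Our contribution}
We answer both questions for the ReLU and the LeakyReLU, scalar outputs, and the exact flow. We impose $\|A\|_2\le\delta$, where $\delta\in(0,1]$ can be as small as we like. This is stronger than the logarithmic norm constraint of \cite{source} with the same $\delta$, and it excludes both stiffness and long time horizons. As in \cite{source}, the biases are unconstrained.
\begin{itemize}
    \item Under both stability constraints, the error on a small ball of sufficiently smooth functions decays exponentially in $d$. It cannot decay faster than $e^{-O(d\log d)}$, even with unconstrained $A_1$ and $A_2$ (Theorem \ref{th:sob}).
    \item If $\|A_1\|_2$ may depend on the accuracy $\varepsilon\le1/(100m)$, the least width that approximates all $1$-Lipschitz functions is of order $H=m\log(1/\varepsilon)$, up to a factor $\log H$ (Theorem \ref{th:lip}).
    \item A trajectory of \eqref{eq:node} changes its activation pattern at most $(2d)^{O(d)}$ times, and it can do so $2^{\Omega(d)}$ times (Theorem \ref{th:switch} and Remark \ref{rem:switch}). This gives a bound on the pseudo-dimension that is uniform in the biases and in the outer weights (Theorem \ref{th:pdim}).
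    \item With rational parameters written in binary and unconstrained outer weights, evaluating \eqref{eq:net} to constant accuracy is PSPACE-complete (Theorem \ref{th:pspace}).
\end{itemize}

Deep networks usually gain their efficiency by repeated stretching and folding. A flow with $\|A\|_2\le\delta$ changes distances by a factor of at most $e^\delta$, so it cannot do this directly. It can still write a scaled-down copy of the next iterate of a map into an empty register, and later erase that copy by computing it again. Organised recursively, this lets $O(k)$ neurons perform $2^k$ iterations. We use these iterations to decode, from one bias, a control signal that builds the approximant term by term.

\subsection{Existing literature on approximation rates of neural networks}
In 2017, Yarotsky \cite[Theorem 4]{yar17} showed that a feed-forward ReLU architecture with $W$ weights has worst-case error at least of order $W^{-2s/m}$ on the unit ball of $W^{s,\infty}([0,1]^m)$, for any depth and with arbitrary real weights. In 2018, he attained this rate for $s=1$ \cite{yar18}, using the bit extraction method of \cite{bmm}. Faster rates, and even universality at fixed size, are possible with special activation functions \cite{mp,yar21} or with polynomial differential equations whose solutions grow very fast \cite{bp}. For weight-tied discrete networks, polynomial rates in the number of iterations were obtained in 2026 \cite{loops,recurrences}.

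Universality of augmented neural ODEs was studied in \cite{zhang,kidger}. Recent quantitative results on flows concern the time horizon \cite{cheng}, semi-autonomous fields \cite{alz}, and interpolation by autonomous fields \cite{llz}. Deep networks with nonexpansive layers are now known to be dense in the $1$-Lipschitz maps \cite{mfs25,goujon,mfs26}. We know of no earlier superpolynomial rate in the width, on Sobolev or Lipschitz balls, for \eqref{eq:node} with bounded $A$.

Our construction borrows from the theory of computation. The recursive erasure is due to Bennett \cite{bennett}, and the use of registers that are never cleared follows Ben-Or and Cleve \cite{bc}. Clocked simulation by ODEs appears in \cite{branicky}, storage of advice in a real parameter in \cite{ss}, and frequency doubling by ReLUs in \cite{telgarsky}. The closest work is that of Kawamura \cite{kawamura}, who in 2010 used weak feedback and cancellation to prove that Lipschitz ODEs can have PSPACE-complete solutions. There the vector field is an arbitrary time-dependent function computable in polynomial time, and chains of dependence have polynomial length. Here the field is a single autonomous layer, which must generate its own clock, and the rates need chains of exponential length.

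Finiteness of the number of switchings of continuous piecewise linear systems is classical \cite{sussmann,cps}; we need a bound that is explicit in the dimension. We then count sign patterns in the manner of Warren \cite{warren} and of Karpinski and Macintyre \cite{km}.

\subsection{Preliminaries}
We write $z_+=\max\{z,0\}$ and $K=[0,1]^m$. The letter $C$ denotes a positive absolute constant that may change between occurrences. From here on, the constants in $O(\cdot)$ are absolute. Throughout,
\[
    \sigma(z)=\max\{z,\alpha z\},\qquad 0\le\alpha<1,\qquad C_\alpha:=1+\frac{2}{1-\alpha^2}.
\]

\begin{definition}
    For $d\in\N$ and $\delta,c>0$, let $\cH(d,\delta)$ be the set of scalar networks \eqref{eq:net} of width $d$ with $\|A\|_2\le\delta$. Let $\cH_{c,1}(d,\delta)$ consist of those for which, in addition, $\|A_1\|_2=c$ and $\|A_2\|_2=1$.
\end{definition}

Both sets increase with $d$, since we can add idle components. The stability constant of \cite{source} is $\delta_\star=\max_D\mu_2(DA)$, where $\mu_2$ is the logarithmic $2$-norm and $D$ ranges over the diagonal matrices with entries in $[\alpha,1]$. As $\delta_\star\le\|A\|_2$, the networks in $\cH_{c,1}(d,\delta)$ satisfy both constraints of that paper and are $ce^\delta$-Lipschitz.

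\begin{definition}
    For two sets $\mathcal F,\mathcal G$ of continuous functions on $K$, the worst-case error is
    \[
        \cE(\mathcal F,\mathcal G)=\sup_{f\in\mathcal F}\,\inf_{\varphi\in\mathcal G}\,\max_{x\in K}|f(x)-\varphi(x)|.
    \]
    We denote by $\mathcal B^s_r$ the ball of radius $r$ centred at $0$ in the Sobolev space $H^s((0,1)^m)$, and by $\mathcal L$ the set of functions $K\to[-1,1]$ that are $1$-Lipschitz in the Euclidean norm.
\end{definition}

\subsection{Paper organisation}
Section \ref{sec:main} states the two rate theorems. Their upper bounds are proved in Section \ref{sec:upper} and their lower bounds in Section \ref{sec:lower}. Section \ref{sec:finite} treats parameters of finite precision.

\section{Approximation rate theorems}\label{sec:main}
Our first main result concerns networks that satisfy both stability constraints.

\begin{theorem}\label{th:sob}
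    Let $s>2+3m/2$ be an integer. There exist $\kappa=\kappa(m,s,\alpha)>0$ and $C_1=C_1(m,s)$ such that, for all $0<\delta\le1$, $c>0$, $0<r\le\kappa c\delta^2$ and $d\ge2$,
    \[
        r\,e^{-C_1d\log d}\le\cE\big(\mathcal B^s_r,\cH(d,\delta)\big)\le\cE\big(\mathcal B^s_r,\cH_{c,1}(d,\delta)\big)\le C_1r\,e^{-d/C}.
    \]
    The upper bound is attained by networks in which only one entry of $b_1$ depends on the target.
\end{theorem}

Some restriction on $r$ is necessary, because the approximants are $ce^\delta$-Lipschitz. The second result needs no smoothness and is uniform in the input dimension.

\begin{theorem}\label{th:lip}
    Let $0<\delta\le1$, $0<\varepsilon\le1/(100m)$, and $H=m\log(1/\varepsilon)$. The least width $d$ such that $\cE(\mathcal L,\cH(d,\delta))\le\varepsilon$ satisfies
    \[
        \frac{H}{C\log H}\le d\le CH.
    \]
    The upper bound is attained in $\cH_{c,1}(d,\delta)$ with $d=O(H)$ and $c\le C_\alpha^3\delta^{-2}\varepsilon^{-Cm}$.
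\end{theorem}

The normalisation $|f|\le1$ is harmless: any $1$-Lipschitz function on $K$ is a constant plus $\sqrt m$ times an element of $\mathcal L$. Thus $O(m^2\log^2(1/\varepsilon))$ parameters suffice, while a feed-forward ReLU architecture needs at least $\varepsilon^{-m/2}$, up to a factor depending on $m$ \cite{yar17}.

\begin{remark}\label{rem:limits}
    These are results about exact flows with real parameters. The Euler discretisation with $N$ steps is a feed-forward network with $O(Nd^2+md)$ weights, so it can reproduce the rates only if $N$ is exponential in $d$. In our construction the largest biases are doubly exponential in $d$, and one of them carries exponentially many digits. Since $\mathcal B^s_r$ has metric entropy of order $(r/\varepsilon)^{m/s}$, no method can reach the same accuracy with polynomially many digits.
\end{remark}

\section{Approximation upper bound}\label{sec:upper}
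We show that a stable neural ODE approximates exponentially long sums of ridge functions.

\begin{definition}
    For $J\in\N$ and $S>0$, let $\mathcal R(J,S)$ be the set of functions
    \begin{equation}\label{eq:ridge}
        f(x)=\sum_{j=1}^J\int(\omega_j\cdot x+\xi)_+\,d\mu_j(\xi),\quad x\in K,
    \end{equation}
    where $\|\omega_j\|_1=1$ and the $\mu_j$ are signed measures on $[-2,2]$ whose total variations satisfy $\sum_j\|\mu_j\|^{1/2}\le S^{1/2}$.
\end{definition}

\begin{theorem}\label{th:ridge}
    Let $0<\delta\le1$, $k\in\N$, $d\ge C(m+k)$ and $c\ge CC_\alpha^3mS\delta^{-2}$. Then
    \[
        \cE\big(\mathcal R(J,S),\cH_{c,1}(d,\delta)\big)\le Cm^3JS\,4^{-k},
    \]
    and only one entry of $b_1$ has to depend on the target.
\end{theorem}

The proof needs several definitions and lemmas.

\subsection{Systems with small gain}

\begin{definition}
    A \emph{system} is an equation $\dot w=W(Vw+\beta)_+$ on $[0,1]$. Its \emph{size} is the number of rows plus the number of columns of $W$, and its \emph{gain} is $\|W\|_2\|V\|_2$. A system \emph{driven} by $w'$ has a further term $V'w'$ inside the bracket, which counts towards neither size nor gain. A \emph{cascade} is a finite sequence of systems, each driven by the states of the preceding ones.
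\end{definition}

By positive homogeneity, a system of gain less than $\tau$ can be written with $\|W\|_2\le1$ and $\|V\|_2<\tau$. We use this normalisation in the next two proofs.

\begin{lemma}\label{lem:cascade}
    Consider a cascade of systems of gain less than $\tau$. After the state of each system except the last is multiplied by a suitable positive constant, the cascade is a single system of gain less than $\tau$. Its size is the sum of the sizes.
\end{lemma}

\begin{proof}
    By induction it suffices to treat two systems. Multiplying the first state by $\lambda\ge1$ multiplies its bias by $\lambda$, divides the coupling $V'$ by $\lambda$, and changes no other matrix. The joint outer matrix is block diagonal, with norm at most $1$. The joint inner matrix is within $\|V'\|_2/\lambda$ of a block diagonal matrix of norm less than $\tau$. We take $\lambda$ large.
\end{proof}

\begin{lemma}\label{lem:embed}
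    Consider a system of size $n$ and gain less than $\delta/(2C_\alpha)$, with $w(0)=Gx+w_0$, and let $R>0$. Each map $x\mapsto Rw_i(1)$ is a network in $\cH(2n,\delta)$ with $\|A_1\|_2=\|G\|_2$ and $0<\|A_2\|_2\le C_\alpha R$. The vector $w_0$ enters only through $b_1=(w_0,0)$.
\end{lemma}

\begin{proof}
    We set
    \[
        Q=\begin{bmatrix}I&\dfrac{W}{1-\alpha^2}&\dfrac{\alpha W}{1-\alpha^2}\end{bmatrix},\quad
        A=\begin{bmatrix}0\\VQ\\-VQ\end{bmatrix},\quad
        b=\begin{bmatrix}0\\\beta\\-\beta\end{bmatrix},\quad
        u(0)=\begin{bmatrix}w(0)\\0\\0\end{bmatrix}.
    \]
    Since $\sigma(z)+\alpha\sigma(-z)=(1-\alpha^2)z_+$, the solution of \eqref{eq:node} satisfies $Qu=w$. Moreover $\|Q\|_2\le C_\alpha$, so $\|A\|_2\le\delta$. We take for $A_2$ the $i$-th row of $RQ$.
\end{proof}

\subsection{Recursive programs}
We first build an exponentially fast clock.

\begin{lemma}\label{lem:clock}
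    Let $E_1,\dots,E_\ell$ be sets of the form $\{t\in[0,1]:2^jt\in[a,a')+\Z\}$, each with its own integer $0\le j\le n$ and numbers $0\le a<a'\le1$. For every $\eta>0$, there is a cascade of systems of gain zero and total size $O(n+\ell)$ with a solution having components $\chi_1,\dots,\chi_\ell$ such that $\|\chi_q-\mathbf 1_{E_q}\|_{L^1}\le\eta$ for all $q$.
\end{lemma}

\begin{proof}
    Let $\Delta(s)=1-4\dist(s,\Z)$ and $\Delta_a(s)=\Delta(s-a)$. The point $P(s)=(\Delta_0(s),\Delta_{1/4}(s))$ moves anticlockwise on the unit circle of the $1$-norm, with angular speed at least $4$, and $P(s+1/2)=-P(s)$. For almost every $s$,
    \begin{align*}
        \Delta_{1/4}'(s)&=4\sgn\Delta_0(s),\\
        \Delta_a'(s)&=4\sgn\det\big(P(s),P(a)\big),\\
        \tfrac{d}{ds}\Delta(2s)&=-8\big(1+\sgn(\Delta_{1/8}(s)-\tfrac12)-\sgn(\Delta_{1/8}(s)+\tfrac12)\big).
    \end{align*}
    For $0<4\nu<a'-a$, consider the $1$-periodic trapezoidal wave that rises from $0$ to $1$ on $[a,a+2\nu]$ and falls back on $[a'-2\nu,a']$. Its $L^1$ distance from the indicator of $[a,a')+\Z$ is $2\nu$ per period, and its derivative is
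    \[
        \frac1{4\nu}\big(\sgn(\Delta_{a+\nu}(s)-1+4\nu)-\sgn(\Delta_{a'-\nu}(s)-1+4\nu)\big).
    \]
    We start from the function $t$ and from $\Delta'(t)=4\sgn(t-1/2)$ on $[0,1]$, and apply these identities with $s=2^jt$. This gives a list $h_1,\dots,h_N$ of $N=O(n+\ell)$ functions of $t$, which includes a trapezoidal wave for each $E_q$. Each $\dot h_i$ is a constant plus a combination of at most two terms $\sgn\lambda$, where $\lambda$ is an affine function of $h_1,\dots,h_{i-1}$ whose linear coefficients have $1$-norm one. The coefficients of the combination have $1$-norm at most $\Gamma=2^{n+4}/\nu$.

    For every such $\lambda$ and every $\epsilon>0$, the set $\{t:|\lambda|\le\epsilon\}$ has measure at most $4\epsilon$. This is immediate except for the determinant. There it follows from $|\det(P(s),P(a))|\ge\dist(s-a,\frac12\Z)$, a consequence of $\|P\|_2^2\ge1/2$ and of the bound on the angular speed.

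    We now keep the initial values and replace $\sgn z$ with $(z/\zeta+1)_+-(z/\zeta-1)_+-1$, which agrees with it for $|z|\ge\zeta$. No equation involves its own unknown, so we obtain a cascade of systems of gain zero. If $e_i$ is the largest uniform error in the first $i$ functions, then each sign in the next equation is evaluated correctly outside a set of measure $4(e_i+\zeta)$. Hence $e_{i+1}\le8\Gamma(e_i+\zeta)$, and
    \begin{equation}\label{eq:clockerr}
        \|\chi_q-\mathbf 1_{E_q}\|_{L^1}\le2\nu+(16\Gamma)^N\zeta.
    \end{equation}
    We choose first $\nu$ and then $\zeta$ small enough.
\end{proof}

\begin{definition}
    Fix $\gamma>0$ and real registers $w_1,\dots,w_p$. An \emph{instruction} is an update $w_i\pe\pm\gamma(v\cdot w+\beta)_+$ with $v_i=0$. A \emph{program} of depth $n$ is a sequence $P_n$ of instructions defined by
    \[
        P_j=B_{j,0};\,P_{j-1};\,B_{j,1};\,P_{j-1};\,B_{j,2};\,P_{j-1};\,B_{j,3};\,P_{j-1};\,B_{j,4},\qquad j=1,\dots,n,
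    \]
    where $P_0$ and the $B_{j,l}$ are finite, possibly empty, lists of instructions. Its \emph{length} $\ell\ge1$ is the total number of instructions in these lists.
\end{definition}

We lay out the program in time as follows. We split $[0,1]$ into $4^n$ equal frames, numbered from $0$, and each frame into $\ell$ ticks of length $h=4^{-n}/\ell$. The ticks of a frame are assigned to the instructions in the order
\[
    B_{n,0},\dots,B_{1,0},\quad P_0,\quad B_{1,1},\dots,B_{1,4},\quad\dots,\quad B_{n,1},\dots,B_{n,4}.
\]
In frame $i$, the list $P_0$ is always active, $B_{j,0}$ is active if $i\equiv0\pmod{4^j}$, and $B_{j,l}$ with $l\ge1$ is active if $i+1\equiv l4^{j-1}\pmod{4^j}$. By induction on $n$, the active ticks spell out $P_n$, and the calls of $P_j$ occupy consecutive intervals of length $4^{j-n}$. The set $E_q$ on which instruction $q$ is active has the form in Lemma \ref{lem:clock}, with exponent at most $2n$.

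The \emph{ideal execution} is the solution of
\begin{equation}\label{eq:ideal}
    \dot{\bar w}=\frac\gamma h\sum_{q=1}^\ell\pm\mathbf 1_{E_q}(t)\,(v_q\cdot\bar w+\beta_q)_+\,\mathbf e_{i_q},
\end{equation}
where $\mathbf e_i$ is the $i$-th coordinate vector. An instruction does not read the register it modifies, so each active tick performs its instruction exactly.

\begin{lemma}\label{lem:program}
    Consider a program with $\|v_q\|_2\le\Lambda$ for all $q$, and suppose that $\gamma4^n\ell^2\Lambda<\tau$. Fix $\eta>0$ and a compact set of initial values of the registers. There is a system of size $O(n+\ell+p)$ and gain less than $\tau$, whose state consists of $w$ and of components with fixed initial values, such that $\max_t\|w(t)-\bar w(t)\|_2\le\eta$ whenever $w(0)=\bar w(0)$ lies in that set.
\end{lemma}

\begin{proof}
    Let $M$ bound all $|v_q\cdot\bar w+\beta_q|$ along these ideal executions. We let the cascade of Lemma \ref{lem:clock} drive
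    \[
        \dot w=\frac\gamma h\sum_{q=1}^\ell\pm\big(v_q\cdot w+\beta_q-M(1-\chi_q)\big)_+\,\mathbf e_{i_q}.
    \]
    The gain is at most $(\gamma/h)\ell\Lambda<\tau$. If each $\chi_q$ is replaced with $\mathbf 1_{E_q}$, then $\bar w$ solves this equation. By Gr\"onwall's inequality,
    \begin{equation}\label{eq:progerr}
        \|w(t)-\bar w(t)\|_2\le e^\tau\frac{\gamma M}{h}\sum_q\|\chi_q-\mathbf 1_{E_q}\|_{L^1},
    \end{equation}
    which we can make smaller than $\eta$. We conclude with Lemma \ref{lem:cascade}.
\end{proof}

Next we program the iteration of a map $F(X)=W(VX)_+$ from $\R^4$ to itself. This map is positively homogeneous, so the small factor $\gamma$ affects only the scale of the result. We use registers $X_j,Y_j,R_j\in\R^4$. Since $z=z_+-(-z)_+$, an update $Z'\pe\pm\gamma Z$ is a list of instructions, and so is
\[
    P_0:\quad Y_0\pe\gamma F(X_0).
\]
Given $P_j$ and two distinct registers $Z,Z'$ that it does not use, we define
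\begin{align*}
    \mathrm{Call}_j^\pm(Z,Z'):&\quad X_j\pe\gamma Z;\ \ Z'\pe\mp\gamma Y_j;\ \ P_j;\ \ Z'\pe\pm\gamma Y_j;\ \ X_j\me\gamma Z,\\
    P_{j+1}:&\quad\mathrm{Call}_j^+(X_{j+1},R_{j+1});\ \ \mathrm{Call}_j^+(R_{j+1},Y_{j+1});\ \ \mathrm{Call}_j^-(X_{j+1},R_{j+1});\ \ P_j.
\end{align*}
The last call only brings the number of calls to four. Let $\kappa_0=\gamma$ and $\kappa_{j+1}=(\gamma^2\kappa_j)^2$. Powers of maps denote iterates.

\begin{lemma}\label{lem:iterate}
    Suppose that $X_0,\dots,X_{j-1}$ and $R_1,\dots,R_j$ are zero. Apart from changes in $Y_0,\dots,Y_{j-1}$, the net effect of $P_j$ is $Y_j\pe\kappa_jF^{2^j}(X_j)$. If also $X_j=0$, then, apart from changes in $Y_0,\dots,Y_j$, the net effect of $\mathrm{Call}_j^\pm(Z,Z')$ is $Z'\pe\pm\gamma^2\kappa_jF^{2^j}(Z)$.
\end{lemma}

\begin{proof}
    The first claim holds for $j=0$. For each $j$ it implies the second, because the old value of $Y_j$ cancels and $F$ is positively homogeneous. In $P_{j+1}$, the first call therefore sets $R_{j+1}=\gamma^2\kappa_jF^{2^j}(X_{j+1})$. The second adds $\kappa_{j+1}F^{2^{j+1}}(X_{j+1})$ to $Y_{j+1}$, and the third resets $R_{j+1}$ to zero. The fourth changes at most $Y_0,\dots,Y_j$. This is the first claim for $j+1$.
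\end{proof}

We can now generate an arbitrary signal of bounded variation. We define
\[
    \psi(z,e)=-(z+2e)_++2(z+e)_+-2(z-e)_++(z-2e)_+,\qquad\psi(z)=\psi(z,1).
\]
The function $\psi(z)$ is $1$-Lipschitz, equals $z$ for $|z|\le1$, and vanishes for $|z|\ge2$.

\begin{lemma}\label{lem:signal}
    Let $k\in\N$ and $B,\tau>0$. There is a system of size $O(k)$ and gain less than $\tau$, with a component $g$ and with all but one of its initial values fixed, that has the following property. For every $g^\star:[0,1]\to\R$ with $g^\star(0)=0$ and total variation at most $B$, the free initial value can be chosen so that $\|g-g^\star\|_{L^1}\le3B4^{-k}$.
\end{lemma}

\begin{proof}
    Let $N=4^k$, $L=4k+1$ and $n=5k$, so that $NL<2^n$ and $2^{1-L}=N^{-2}$. Let $T(\xi)=2|\xi|-1$ and
    \[
        a_i=\big(g^\star(i/N)-g^\star((i-1)/N)\big)/B\in[-1,1],\quad i=1,\dots,N.
    \]
    The interval $[-1,1]$ consists of $2^L$ intervals of length $N^{-2}$, each of which $T^L$ maps onto $[-1,1]$. Choosing preimages backwards from $i=N$, we find $\theta\in[-1,1]$ such that
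    \begin{equation}\label{eq:code}
        |T^{(i-1)L}(\theta)-a_i|\le N^{-2},\quad i=1,\dots,N.
    \end{equation}
    We apply Lemma \ref{lem:iterate} to
    \[
        F(\xi,\nu,o,e)=\big(2|\xi|-e,\ \nu-4e,\ o+\psi(\xi+\nu,e),\ e\big).
    \]
    For an integer $0\le l<2^n$, the third entry of $F^{2^n}(\theta,4l,0,1)$ is
    \[
        \sum_{i=0}^{2^n-1}\psi\big(T^i(\theta)+4(l-i)\big)=T^l(\theta).
    \]
    We keep $P_0,\dots,P_n$, add registers $Z,Z'\in\R^4$ and $g\in\R$, put $\lambda=B/(\gamma^3\kappa_n)$, and continue the program with
    \begin{align*}
        P_{n+1}:&\quad\mathrm{Call}_n^+(Z,Z');\ \ g\pe\gamma Z'_3;\ \ \mathrm{Call}_n^-(Z,Z');\ \ Z_2\pe4L\lambda;\ \ P_n;\ \ P_n,\\
        P_{j+1}:&\quad P_j;\ P_j;\ P_j;\ P_j,\qquad j=n+1,\dots,n+k.
    \end{align*}
    The update of $Z_2$ is an instruction with $v=0$. The depth, the length and the number of registers are $O(k)$. The vectors $v_q$ do not depend on $\gamma$, so we can fix $\gamma$ small enough for Lemma \ref{lem:program}.

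    Initially $Z=\lambda(\theta,0,0,1)$ and all other registers are zero. In the ideal execution, the $i$-th call of $P_{n+1}$ occupies $I_i=[(i-1)/N,i/N]$, and it changes $\bar g$ monotonically by $BT^{(i-1)L}(\theta)$. By \eqref{eq:code}, $\bar g$ and $g^\star$ differ by at most $B/N$ at every point $i/N$. On $I_i$ they therefore differ by at most $B/N$ plus the variation of $g^\star$ on $I_i$. Hence $\|\bar g-g^\star\|_{L^1}\le2B/N$. We apply Lemma \ref{lem:program} with $\eta=B/N$ to the initial values given by all $\theta\in[-1,1]$.
\end{proof}

\subsection{Proof of the upper bounds}

\begin{proof}[Proof of Theorem \ref{th:ridge}]
    Let $\Theta=4m+5$. We consider the following system, driven by a scalar signal $g$, with $x\in K$ and $p(0)=y(0)=0$:
    \begin{equation}\label{eq:block}
    \begin{aligned}
        \dot x&=0,\\
        \dot p&=\textstyle\sum_{i=1}^m\big(\psi(x_i+g-4i)-\psi(x_i+g+4i)\big),\\
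        \dot y&=(p+g-\Theta)_+-(p-g-\Theta)_+.
    \end{aligned}
    \end{equation}
    As long as $|p|\le1$, it behaves as follows:
    \begin{itemize}
        \item if $g=0$, nothing moves;
        \item if $g=\pm4i$ with $1\le i\le m$, then $\dot p=\pm x_i$ and $\dot y=0$;
        \item if $g=\pm(\Theta+\xi)$ with $|\xi|\le2$, then $\dot p=0$ and $\dot y=\pm(p+\xi)_+$.
    \end{itemize}
    Given $f$ as in \eqref{eq:ridge}, let $R=9S$ and $\lambda_j=(\|\mu_j\|/R)^{1/2}$, so that $3\sum_j\lambda_j\le1$. We build a signal $g^\star$ from three phases, each of duration $\lambda_j$, for every $j$ with $\mu_j\neq0$.
    \begin{enumerate}
        \item For $i=1,\dots,m$, hold $g^\star=4i\sgn\omega_{j,i}$ for a time $\lambda_j|\omega_{j,i}|$. This gives $p=\lambda_j\,\omega_j\cdot x$.
        \item For each sign in turn, set $g^\star=\pm(\Theta+\lambda_j\xi(t))$. Here $\xi(t)$ is nondecreasing and pushes Lebesgue measure forward to $\mu_j^\pm/(R\lambda_j)$, where $\mu_j=\mu_j^+-\mu_j^-$ is the Jordan decomposition. This adds $R^{-1}\int(\omega_j\cdot x+\xi)_+\,d\mu_j$ to $y$.
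        \item Repeat the first phase with opposite signs, so that $p$ returns to $0$.
    \end{enumerate}
    We set $g^\star=0$ at $t=0$ and in the remaining time. Then $|p|\le1$ throughout, $Ry(1)=f(x)$, and the total variation of $g^\star$ is at most $B=Cm^2J$.

    Let $\tau=\delta/(2C_\alpha)$, and replace $g^\star$ with the signal $g$ of Lemma \ref{lem:signal}. Then $p$ changes by at most $2m\|g-g^\star\|_{L^1}$, and $y$ by at most $6m\|g-g^\star\|_{L^1}$. Therefore
    \[
        |Ry(1)-f(x)|\le Cm^3JS4^{-k},\quad x\in K.
    \]

    It remains to control the norms. In the variables $(x,ap,a^2y)$, with $a>0$, the system \eqref{eq:block} can be written with an outer matrix of norm $a\sqrt{20m}$ and an inner matrix of norm $\sqrt8$. For $a=\tau/(13\sqrt m)$ its gain is less than $\tau$. Lemmas \ref{lem:cascade} and \ref{lem:embed} now express $Ry(1)$ as a network of width $O(m+k)$ with
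    \[
        \|A\|_2\le\delta,\qquad\|A_1\|_2=1,\qquad0<\|A_2\|_2\le C_\alpha R/a^2\le CC_\alpha^3mS\delta^{-2}.
    \]
    Since $\sigma$ is positively homogeneous, we may multiply $A_1,b_1,b$ by $\|A_2\|_2$ and normalise $A_2$. Finally, we add one component that is neither updated nor read, and choose its row of $A_1$ so as to raise $\|A_1\|_2$ to $c$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{th:sob} and \ref{th:lip}]
    For $h\in C^2([-1,1])$ and $|z|\le1$, Taylor's formula reads
    \[
        h(z)=h(-1)\big((z+2)_+-(z+1)_+\big)+h'(-1)(z+1)_++\int_{-1}^1h''(-\xi)(z+\xi)_+\,d\xi.
    \]
    Write $\langle\nu\rangle=1+\|\nu\|_1$ for $\nu\in\Z^m$. Then $\cos(\nu\cdot x+\vartheta)$ is a single term of \eqref{eq:ridge} with $\|\mu\|\le2\langle\nu\rangle^2$. Hence a real trigonometric polynomial $\sum_{\|\nu\|_\infty\le n}f_\nu e^{\mathrm i\nu\cdot x}$ belongs to $\mathcal R(J,S)$ whenever
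    \begin{equation}\label{eq:JS}
        J=(2n+1)^m,\qquad S\ge2\Big(\sum_\nu\langle\nu\rangle|f_\nu|^{1/2}\Big)^2.
    \end{equation}

    We extend $f\in\mathcal B_r^s$ to a $2\pi$-periodic function of $H^s$ norm at most $C_{m,s}r$, with Fourier coefficients $f_\nu$. Here $C_{m,s}$ denotes constants depending only on $m$ and $s$. By H\"older's inequality,
    \[
        \sum_\nu\langle\nu\rangle|f_\nu|^{1/2}\le\Big(\sum_\nu\langle\nu\rangle^{2s}|f_\nu|^2\Big)^{1/4}\Big(\sum_\nu\langle\nu\rangle^{(4-2s)/3}\Big)^{3/4},
    \]
    and the last sum converges because $s>2+3m/2$. We can thus take $S=C_{m,s}r$ for every $n$, and the condition on $c$ in Theorem \ref{th:ridge} holds if $\kappa$ is small. By the Cauchy--Schwarz inequality, truncating the Fourier series costs at most $C_{m,s}rn^{m/2-s}\le C_{m,s}rn^{-m}$. With $n=\lceil2^{k/m}\rceil$ we have $J\le5^m2^k$, so the total error is at most $C_{m,s}r2^{-k}$. We take $k=\lfloor d/C\rfloor-m$ if this number is positive, and use the zero network otherwise. This proves the upper bound in Theorem \ref{th:sob}.

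    We extend $f\in\mathcal L$ by replacing each $x_i$ with $\min\{1,\dist(x_i,2\pi\Z)\}$. The extension is periodic, $1$-Lipschitz and bounded by $1$. We convolve it with a product of Jackson kernels of degree at most $n$, which are probability densities with first absolute moment $O(1/n)$. The result is a trigonometric polynomial with $|f_\nu|\le1$, at distance $O(m/n)$ from $f$. As $\varepsilon\le1/(100m)$, some $n\le\varepsilon^{-C}$ makes this distance at most $\varepsilon/2$. Then \eqref{eq:JS} holds with $J,S\le\varepsilon^{-Cm}$, and Theorem \ref{th:ridge} with $k=O(H)$ concludes the proof.
\end{proof}

\section{Approximation lower bound}\label{sec:lower}
The construction above relies on a clock with $2^{O(k)}$ ticks. We now show that no neural ODE of the same width has a much faster one, and that this limits the approximation rate.

\subsection{The number of switchings}

\begin{theorem}\label{th:switch}
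    Let $\delta>0$ and $\|A\|_2\le\delta$. For every $b$ and every solution $u$ of \eqref{eq:node}, the interval $[0,1]$ can be split into at most
    \[
        \lceil50\,\delta d^{3/2}\rceil\,d^{3d}
    \]
    closed intervals, on each of which every entry of $Au+b$ is either nonnegative or nonpositive.
\end{theorem}

The proof rests on the next lemma. Its error is relative at each point, so it remains informative however small the solution becomes.

\begin{lemma}\label{lem:poly}
    Let $I$ be a compact interval of positive length, $M\in\R^{d\times d}$ with $\|M\|_2\le\delta$, and $P$ an orthogonal projection. Suppose that $z\in C^1(I,\R^d)$ and $y=Pz$ satisfy
    \[
        \|\dot z-Mz\|_2\le\delta\|y\|_2\quad\text{on }I.
    \]
    If $\theta:=2d\delta|I|\le1/20$, then there are polynomials $q_1,\dots,q_d$ of degree less than $d$ such that
    \[
        |y_i(t)-q_i(t)|\le6\theta\|y(t)\|_2\quad\text{for all }t\in I\text{ and all }i.
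    \]
\end{lemma}

\begin{proof}
    \emph{Step 1: an integral equation for $y$.} Write $\det(\lambda\,\mathrm{Id}-M)=\sum_{k=0}^da_k\lambda^{d-k}$, so that $|a_k|\le(d\delta)^k$. Let $B_k=\sum_{i=0}^ka_iM^{k-i}$ and $x_k=PB_kz$. Then $x_0=y$, and $x_d=0$ by the Cayley--Hamilton theorem. For $1\le k\le d$,
    \[
        \dot x_{k-1}=x_k+g_k,\qquad g_k=-a_ky+PB_{k-1}(\dot z-Mz),
    \]
    and $\|g_k\|_2\le\delta^k(1+d+\dots+d^k)\|y\|_2\le(2d\delta)^k\|y\|_2$. Repeated integration gives
    \begin{equation}\label{eq:volterra}
        y(t)=y^0(t)+\sum_{k=1}^d\int_I\frac{(t-s)_+^{k-1}}{(k-1)!}\,g_k(s)\,ds,
    \end{equation}
    where $y^0$ is a polynomial of degree less than $d$, and $(t-s)_+^0$ is the indicator of $t>s$.

    \emph{Step 2: a kernel estimate.} Fix distinct nodes $t_1,\dots,t_d\in I$, with Lagrange basis $L_1,\dots,L_d$, and let
    \[
        G_k(t,s)=(t-s)_+^{k-1}-\sum_jL_j(t)(t_j-s)_+^{k-1}.
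    \]
    We claim that, wherever the nodes are,
    \begin{equation}\label{eq:kernel}
        \int_I|G_k(t,s)|\,|L_j(s)|\,ds\le4|I|^k|L_j(t)|,\qquad t\in I,\quad1\le j,k\le d.
    \end{equation}
    If $t$ is a node, then $G_k(t,\cdot)=0$. Otherwise, let $\Omega(\zeta)=\prod_i(\zeta-t_i)$, and let $s\in I$ differ from $t$ and from the nodes. Then $G_k(t,s)/\Omega(t)$ is the sum of the residues of $(\zeta-s)^{k-1}/((\zeta-t)\Omega(\zeta))$ in the half-plane $\operatorname{Re}\zeta>s$. This rational function decays at least like $|\zeta|^{-2}$, so
    \[
        |G_k(t,s)|\le\frac{|\Omega(t)|}{2\pi}\int_\R\frac{|v|^{k-1}\,dv}{|s+\mathrm iv-t|\,|\Omega(s+\mathrm iv)|}.
    \]
    Let $\Omega_j(\zeta)=\Omega(\zeta)/(\zeta-t_j)$, which is a multiple of $L_j$. Each of its $d-1\ge k-1$ factors satisfies $|s-t_i|\le\min\{1,|I|/|v|\}\,|s+\mathrm iv-t_i|$. Hence $|v|^{k-1}|\Omega_j(s)|\le|I|^{k-1}|\Omega_j(s+\mathrm iv)|$. Using this and then the Cauchy--Schwarz inequality, we obtain
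    \[
        \frac{|G_k(t,s)|\,|L_j(s)|}{|I|^{k-1}|L_j(t)|}
        \le\frac{|t-t_j|}{2\pi}\int_\R\frac{dv}{|s+\mathrm iv-t|\,|s+\mathrm iv-t_j|}
        \le\frac{|t-t_j|}{2\sqrt{|s-t|\,|s-t_j|}}.
    \]
    One of $|s-t|$ and $|s-t_j|$ is at least $|t-t_j|/2$. The last expression is therefore at most $\sqrt{|I|/2}\,(|s-t|^{-1/2}+|s-t_j|^{-1/2})$, whose integral over $I$ is at most $4|I|$. This proves \eqref{eq:kernel}.

    \emph{Step 3: interpolation.} For $\eta>0$, let $w(t)=\sum_j|L_j(t)|(\|y(t_j)\|_2+\eta)\ge\eta$, and let $\rho=\max_I\|y\|_2/w$. Interpolation reproduces $y^0$, so \eqref{eq:volterra} and \eqref{eq:kernel} give
    \[
        \Big\|y(t)-\sum_jL_j(t)y(t_j)\Big\|_2\le\sum_{k=1}^d\frac{4\theta^k}{(k-1)!}\,\rho\,w(t)\le4\theta e^\theta\rho\,w(t).
    \]
    It follows that $\rho\le1+4\theta e^\theta\rho$. As $\theta\le1/20$, we get $4\theta e^\theta\rho\le6\theta$. Letting $\eta\to0$ yields
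    \begin{equation}\label{eq:interp}
        \Big\|y(t)-\sum_jL_j(t)y(t_j)\Big\|_2\le6\theta\sum_j|L_j(t)|\,\|y(t_j)\|_2.
    \end{equation}

    \emph{Step 4: Helly's theorem.} Fix $i$. In the $d$-dimensional space of polynomials of degree less than $d$, consider the closed convex sets
    \[
        \mathcal C_t=\{q:|q(t)-y_i(t)|\le6\theta\|y(t)\|_2\},\quad t\in I.
    \]
    For distinct nodes, $\mathcal C_{t_1}\cap\dots\cap\mathcal C_{t_d}$ is nonempty and compact. As $q$ ranges over it, $q(t)$ fills the interval with centre $\sum_jL_j(t)y_i(t_j)$ and radius the right-hand side of \eqref{eq:interp}. That interval contains $y_i(t)$. Thus any $d+1$ of the sets intersect. By Helly's theorem and compactness they all do, which concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:switch}]
    The function $z=Au+b$ solves $\dot z=A\sigma(z)$. We first split $[0,1]$ into $\lceil50\delta d^{3/2}\rceil$ equal intervals. Let $I$ be a subinterval of one of them, and let $U\ne\emptyset$ be a set of indices such that each $z_i$ with $i\notin U$ is nonnegative on $I$ or nonpositive on $I$. We show that $I$ splits into at most $d^3$ intervals, on each of which one index can be removed from $U$. Starting from $U=\{1,\dots,d\}$ and repeating this $d$ times proves the theorem.

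    Let $P$ be the projection onto the coordinates in $U$, and $y=Pz$. On $I$ we have $\dot z=ADz+A\sigma(y)$, where $D$ is a constant diagonal matrix with entries in $\{0,\alpha,1\}$. Lemma \ref{lem:poly} applies with $M=AD$ and $\theta\le1/(25\sqrt d)$, and it gives $|y_i-q_i|\le\frac14\|y\|_\infty$ at every point of $I$.

    We cut $I$ at the zeros of the nonzero polynomials among $q_i$ and $q_i\pm q_j$, with $i<j$ in $U$. There are at most $d^2$ such polynomials, so we get at most $d^2(d-1)+1\le d^3$ intervals. On each of them, one fixed polynomial $\pm q_i$ with $i\in U$ equals $\max_{j\in U}|q_j|\ge\frac34\|y\|_\infty$. Hence $\pm z_i\ge\frac12\|y\|_\infty\ge0$ there.
\end{proof}

\begin{remark}\label{rem:switch}
    Exponentially many intervals can be necessary, for every $\delta>0$. Apply Lemma \ref{lem:clock} to $\{t:2^nt\in[0,1/2)+\Z\}$ with small $\eta$, add the equation $\dot w=(\chi-1/2)_+$, and use Lemmas \ref{lem:cascade} and \ref{lem:embed}. The resulting neural ODE has width $O(n)$, and an entry of $Au+b$ changes sign at least $2^n$ times.
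\end{remark}

\subsection{The pseudo-dimension}

\begin{theorem}\label{th:pdim}
    Let $\delta>0$, $x_1,\dots,x_N\in\R^m$ and $y_1,\dots,y_N\in\R$. If every vector in $\{-1,1\}^N$ has the form $(\sgn(\varphi(x_i)-y_i))_{i}$ for some $\varphi\in\cH(d,\delta)$, then
    \[
        N\le(1+\delta)^2m^2(2d)^{Cd}.
    \]
\end{theorem}

We use a special case of Khovanskii's bound on Pfaffian sets. It corresponds to the chain $e^{\xi_i}$, $(1+\xi_i^2)^{-1}$, $\arctan\xi_i$, $i=1,\dots,n$, which has order $3n$ and degree $3$.

\begin{lemma}[see \cite{khovanskii} and {\cite[Corollary 3.3]{gv}}]\label{lem:khov}
    A subset of $\R^n$ defined by finitely many polynomial equations of degree at most $n$ in the quantities $\xi_i$, $e^{\xi_i}$, $\arctan\xi_i$ has at most $2^{Cn^2}$ connected components.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:pdim}]
    \emph{Step 1: a finite description of the flow.} Let $n=\lceil50\delta d^{3/2}\rceil d^{3d+3}$. We claim that $u_n=\phi(u_0)$ if and only if there are points $u_1,\dots,u_{n-1}$, numbers $h_1,\dots,h_n\in[0,1/(4d\delta)]$ with sum $1$, and diagonal matrices $D_l$ with diagonal entries in $\{\alpha,1\}$, such that the following holds for each $l$. First,
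    \begin{equation}\label{eq:step}
        \begin{bmatrix}u_l\\1\end{bmatrix}=e^{X_l}\begin{bmatrix}u_{l-1}\\1\end{bmatrix},\qquad X_l=h_l\begin{bmatrix}D_lA&D_lb\\0&0\end{bmatrix}.
    \end{equation}
    Second, with $z^-=Au_{l-1}+b$ and $z^+=Au_l+b$, for all $i$ and all $1\le k<d$,
    \begin{equation}\label{eq:signs}
        \big(2(D_l)_{ii}-1-\alpha\big)z_i^\pm\ge0,\qquad\big((AD_l)^kz^-\big)_i\,\big((AD_l)^kz^+\big)_i\ge0.
    \end{equation}

    To see this, let $g$ be an entry of a solution of $\dot z=AD_lz$ on $[0,h_l]$, and put $v=(g^{(k)}/(2d\delta)^k)_{0\le k<d}$. The Cayley--Hamilton theorem, with the bound $|a_k|\le(d\delta)^k$ on the characteristic coefficients, gives $\|\dot v\|_\infty\le2d\delta\|v\|_\infty$. Hence $\|v(t)-v(0)\|_\infty\le(e^{1/2}-1)\|v(0)\|_\infty$. So either $g\equiv0$, or some $g^{(k)}$ with $k<d$ has no zero. In the latter case $g$ has fewer than $d$ zeros, by Rolle's theorem.

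    Suppose that \eqref{eq:step} and \eqref{eq:signs} hold, and let $g=z_i$ along the linear flow of step $l$. If $g^{(k)}$ does not change sign and $k\ge1$, then $g^{(k-1)}$ is monotone. If $k\ge2$, the second condition in \eqref{eq:signs} then shows that $g^{(k-1)}$ does not change sign. By descent, $g$ is monotone or has no zero. The first condition in \eqref{eq:signs} thus holds throughout the step. Therefore $\sigma(z)=D_lz$, and the linear flow solves \eqref{eq:node}.

    Conversely, the intervals in the proof of Theorem \ref{th:switch} have length at most $1/(4d\delta)$. We cut each of them at the zeros of those $z_i^{(k)}$, $1\le k<d$, that do not vanish identically. This gives at most $d^3$ pieces, on which \eqref{eq:signs} holds. We pad with steps of length zero.

    \emph{Step 2: level sets have few components.} The parameters $\vartheta=(A_1,b_1,A,b,A_2,b_2)$ with $\|A\|_2\le\delta$ form a set $\mathcal P\subset\R^p$, where $p\le6md^2$. For $I\subset\{1,\dots,N\}$ with $|I|\le p$, let
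    \[
        Z_I=\{\vartheta\in\mathcal P:\varphi_\vartheta(x_i)=y_i\text{ for all }i\in I\}.
    \]
    We describe $Z_I$ by equations with auxiliary unknowns, using Step 1 for each $i\in I$. The norm constraint reads $\delta^2\mathrm{Id}-A^\top A=G^\top G$, each inequality says that a quantity is a square, and the diagonal entries of $D_l$ solve a quadratic equation.

    For $X=X_l$ we introduce complex matrices $Q,Q',R$ and a complex diagonal matrix $\Lambda$ with
    \[
        QQ'=\mathrm{Id},\qquad X=Q(\Lambda+R)Q',\qquad\Lambda R=R\Lambda,\qquad R^{d+1}=0.
    \]
    They exist by the Jordan normal form, and they give $e^X=Qe^\Lambda\big(\sum_{k\le d}R^k/k!\big)Q'$. Each eigenvalue of $X$ has modulus at most $1/4$, so it equals $\xi+2\mathrm i\arctan\xi'$ for some real $\xi,\xi'$. Its exponential is $e^\xi\zeta$, where $\zeta(1-\mathrm i\xi')=1+\mathrm i\xi'$.

    After separating real and imaginary parts, we have $O(pnd^2)$ real unknowns and equations of degree $O(d)$. So $Z_I$ is a projection of a set as in Lemma \ref{lem:khov}. It has at most $B$ connected components, where $\log_2B=C(pnd^2)^2$.

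    \emph{Step 3: counting sign vectors.} The map $\vartheta\mapsto\varphi_\vartheta(x)$ is locally Lipschitz. Hence, for any $p+1$ of the points $x_i$, the attainable vectors of values form a null set in $\R^{p+1}$. A small change of the $y_i$ preserves the hypothesis. We may thus assume that at most $p$ of the functions $f_i(\vartheta)=\varphi_\vartheta(x_i)-y_i$ vanish at any $\vartheta$.

    For $\epsilon\in\{-1,1\}^N$, the set $\mathcal P_\epsilon=\{\vartheta\in\mathcal P:\epsilon_if_i(\vartheta)\ge0\text{ for all }i\}$ is nonempty. Choose a point of it at which $I=\{i:f_i=0\}$ is as large as possible. By maximality, $\epsilon_if_i>0$ on $Z_I\cap\mathcal P_\epsilon$ for all $i\notin I$. This set is therefore open and closed in $Z_I$, and it contains a connected component of $Z_I$. The set $I$, this component and $(\epsilon_i)_{i\in I}$ determine $\epsilon$. Consequently
    \[
        2^N\le B\sum_{k\le p}\binom Nk2^k\le B(2N+1)^p.
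    \]
    It follows that $N\le2\log_2B+Cp^2$, which concludes the proof.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of the lower bounds in Theorems \ref{th:sob} and \ref{th:lip}]
    Let $N_d=4m^2(2d)^{Cd}$ be the bound of Theorem \ref{th:pdim} for $\delta\le1$.

    Let $n$ be the least integer with $n^m>N_d$. We split $K$ into $n^m$ equal cubes, and place in each a rescaled copy of a fixed smooth bump, of height $rn^{-s}/C_{m,s}$ and arbitrary sign. For a suitable $C_{m,s}$, all these functions lie in $\mathcal B^s_r$. An error smaller than the height would realise every sign vector at the centres of the cubes, which Theorem \ref{th:pdim} excludes. Hence, for $d\ge2$,
    \[
        \cE(\mathcal B^s_r,\cH(d,\delta))\ge rn^{-s}/C_{m,s}\ge re^{-C_1d\log d}.
    \]

    The grid $4\varepsilon\Z^m\cap K$ has at least $(4\varepsilon)^{-m}$ points, and every assignment of values $\pm2\varepsilon$ on it extends to a function in $\mathcal L$. If $\cE(\mathcal L,\cH(d,\delta))\le\varepsilon$, then $(4\varepsilon)^{-m}\le N_d$. Since $4m^2\le4^m$ and $\varepsilon\le1/100$, we obtain
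    \[
        Cd\log(2d)\ge H-m\log16\ge H/3.
    \]
    This implies $d\ge H/(C\log H)$.
\end{proof}

\section{Neural ODEs with parameters of finite precision}\label{sec:finite}
By Remark \ref{rem:limits}, the rates require very long parameters. The exponential length of the computation does not.

\begin{theorem}\label{th:pspace}
    Fix rational numbers $\alpha\in[0,1)$ and $\delta\in(0,1]$. From a quantified Boolean formula with $m$ free variables, one can compute in polynomial time rational parameters, written in binary, of a network $\varphi$ with $\|A\|_2\le\delta$ that is within $1/3$ of the truth value of the formula on $\{0,1\}^m$. Given such parameters and a rational input $x$, the problem of distinguishing $\varphi(x)\ge2/3$ from $\varphi(x)\le1/3$ is PSPACE-complete.
\end{theorem}

\begin{proof}
    As in \cite{ko}, the Euler method with exponentially many steps, rounded to polynomially many digits, solves the problem in polynomial space. Since the evaluation of quantified Boolean formulas is PSPACE-hard, it remains to prove the first claim. We evaluate the formula by counting and cancellation, following \cite{kawamura}.

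    We may write the formula as $Q_n\xi_n\dots Q_1\xi_1\,\Psi_0(x,\xi)$, with $\Psi_0$ in conjunctive normal form. Let $\Psi_j=Q_j\xi_j\,\Psi_{j-1}$. We use scalar registers $x_i,U,V_j,R_j,Y_j$, all initially zero except the inputs $x_i$. The register $V_j$ holds $\gamma\xi_j$. For each clause $q$, let $\lambda_q$ be $\gamma$ times the number of its true literals, which is an affine function of the registers. We define
    \begin{align*}
        P_0:&\quad U\pe\gamma\textstyle\sum_q(\gamma-\lambda_q)_+;\ \ Y_0\pe\gamma(\gamma^2-U)_+;\ \ U\me\gamma\sum_q(\gamma-\lambda_q)_+,\\
        \mathrm{Sum}_j^\pm:&\quad R_j\pe\mp\gamma Y_{j-1};\ \ P_{j-1};\ \ V_j\pe\gamma;\ \ P_{j-1};\ \ V_j\me\gamma;\ \ R_j\pe\pm\gamma Y_{j-1},\\
        P_j:&\quad\mathrm{Sum}_j^+;\ \ Y_j\pe\gamma F_j(R_j);\ \ \mathrm{Sum}_j^-.
    \end{align*}
    Here $F_j(z)=(z-\gamma^{2j+2})_+$ if $Q_j=\forall$, and $F_j(z)=z_+-(z-\gamma^{2j+2})_+$ if $Q_j=\exists$.

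    Suppose that $U$ and the registers $V_i,R_i$ with $i\le j$ are zero. By induction, $P_j$ adds $\gamma^{2j+3}\Psi_j$ to $Y_j$, and otherwise changes only $Y_0,\dots,Y_{j-1}$. Indeed, $\mathrm{Sum}_j^+$ sets $R_j$ to $\gamma^{2j+2}$ times the number of values of $\xi_j$ that make $\Psi_{j-1}$ true, and $\mathrm{Sum}_j^-$ clears it. We apply Lemma \ref{lem:program} with $\tau=\delta/(2C_\alpha)$ and $\eta=\gamma^{2n+3}/3$, and then Lemma \ref{lem:embed} with output $\gamma^{-2n-3}Y_n(1)$.

    It remains to check that all numbers have polynomially many digits. For $\gamma\le1$, the quantities $\ell$, $\Lambda$ and $|\beta_q|$ are polynomially bounded. So a power of two $\gamma$ with polynomially many digits gives $\gamma4^n\ell^2\Lambda<\tau/4$, where we take $\Lambda\ge1$. By Gr\"onwall's inequality for \eqref{eq:ideal}, $M$ is polynomially bounded. By \eqref{eq:clockerr} and \eqref{eq:progerr}, we can take for $\nu$ and $\zeta$ powers of two with polynomially many digits. The same holds for the normalisations and for the factors $\lambda$ in Lemma \ref{lem:cascade}: we share a margin $\tau/2$ equally among the polynomially many mergers, and earlier rescalings only decrease later couplings. All these choices are explicit.
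\end{proof}

\begin{remark}
    A feed-forward ReLU network with rational weights can be evaluated in time polynomial in its description. Hence, unless $\mathrm{PSPACE}\subset\mathrm{P/poly}$, the networks of Theorem \ref{th:pspace} cannot all be approximated within $1/10$ on $K$ by feed-forward ReLU networks with descriptions of polynomial length, whatever their depth.
\end{remark}

\section{Conclusions}
For the ReLU and the LeakyReLU, exact flow maps give approximation rates that are exponential in the width, whereas feed-forward networks give polynomial ones. On small balls of smooth scalar functions, this remains true with fixed outer norms and an arbitrarily small positive bound on $\|A\|_2$. Norm constraints on the weight matrices therefore control the sensitivity of a neural ODE to its input, but with free biases they still allow a computation of exponential length.

Two questions remain open. Our upper and lower bounds differ by a factor $\log d$ in the exponent, and a bound $2^{O(d)}$ in Theorem \ref{th:switch} for $\delta\le1$ would close this gap. Moreover, the construction needs $\delta>0$, so it does not cover flows with $\delta_\star\le0$.

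\end{document}
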